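\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newdefinition{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psiV}{\psi_{\cV}}
\newcommand{\Lone}{\ensuremath{\mathcal{L}_1}}
\newcommand{\Linfty}{\ensuremath{\mathcal{L}_\infty}}
\DeclareMathOperator{\Co}{\mathbf{Co}}
\DeclareMathOperator{\offdiag}{off-diag}

\begin{document}

\title{Lie Brackets and the Complexity of Polyhedral $\Lone$ and $\Linfty$ Gain Bounds}
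\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental $\Lone$ and $\Linfty$ gain conditions of Kousoulidis and Forni use a polytope with $m$ vertices or facets to bound the gain of a linear differential inclusion with $n$ states and $k$ matrices. We determine the worst-case exponent with which the best such bound approaches the gain of the inclusion. Let $\alpha$ be the sum of $\nu/(2\nu-1)$ over the lengths $\nu$ of the $n-1$ shortest Lyndon words on $k\ge2$ letters. For every exponentially stable inclusion that is observable (for $\Lone$) or controllable (for $\Linfty$), the error is $O(m^{-1/\alpha}\log^3m)$. For every $n\ge3$ and $k\ge2$ we construct a single-input single-output inclusion whose error is at least a constant times $m^{-1/\alpha}$. For fixed $k$ the exponent $\alpha$ is asymptotic to $n/2$, half of the exponent given by uniform polyhedral approximation. We illustrate the results on an explicit system with four states and one uncertain parameter, for which $\alpha=8/3$.
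\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An upper bound on a system gain is usually proved by exhibiting a storage function or an invariant set. Polyhedral functions and sets are attractive for this purpose because they can be checked by linear programming and can approximate any convex shape. The size of the linear program grows with the number of vertices or facets, so the value of the approach depends on how many of these a given accuracy requires.

Kousoulidis and Forni \cite{KF} give polyhedral conditions for the incremental $\Lone$ and $\Linfty$ gains of continuous time systems whose Jacobian lies in the convex hull of $k$ matrices of size $n\times n$. The complexity $m$ of the polytope is fixed by the user. For their uncertain DC motor, raising $m$ from four to ten lowers the bound from $6.6$ to $4.4$. We ask how far this improvement can go if the polytope is chosen optimally. That is, we compare the best bound $\gamma_m$ of complexity $m$ with the worst-case gain $\gamma$ of the differential inclusion defined by the $k$ matrices.

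Classical tools give a first answer. An Euler step of length $\eps$, combined with a polyhedral approximation of accuracy $\eps^2$ \cite{BI,Dudley}, gives an error of order $\eps$ with $O(\eps^{-(n-1)})$ vertices. The same count arises for ray-gridding methods in stability analysis \cite{GLP}. In the other direction, no fixed complexity suffices for all stable systems of a given dimension \cite{AJ,MCS}. These results do not say whether the exponent $n-1$ is needed when there are few matrices.

Our main contribution is the exact worst-case exponent. Let $\bar\nu_1\le\bar\nu_2\le\cdots$ be the lengths of the Lyndon words on $k\ge2$ letters, which index a basis of the free Lie algebra. For $k=2$ they are $1,1,2,3,3,4,4,4,5,\dots$. Set
\begin{equation}
\alpha_{n,k}=\sum_{i=1}^{n-1}\frac{\bar\nu_i}{2\bar\nu_i-1}.
\label{eq:alpha-nk}
\end{equation}
For the $\Lone$ problem we prove that $\gamma_m-\gamma=O(m^{-1/\alpha_{n,k}}\log^3m)$ for every exponentially stable and observable inclusion. No smoothness of the optimal storage function is needed. For all $n\ge3$ and $k\ge2$ we also construct such an inclusion for which $\gamma_m-\gamma$ is at least a constant times $m^{-1/\alpha_{n,k}}$. Both results transfer to the $\Linfty$ problem by taking adjoints. The classical exponent is therefore sharp when $k\ge n-1$ and can be improved whenever $k<n-1$. Two matrices already force an exponent larger than $n/2$.

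Section~\ref{sec:gains} defines the gains and their certificates, and Section~\ref{sec:main} states and proves the two bounds. Section~\ref{sec:use} draws some consequences and discusses earlier work. Section~\ref{sec:examples} contains examples.

{\small
\vspace{3mm}
\textbf{Notation:}
Throughout, $n\ge2$, $N=n-1$ and $[k]=\{1,\dots,k\}$. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\Sph$ is the unit sphere of $\R^n$. The convex hull is $\Co$, the vector of ones is $\one$, and $[a;b]$ is a vertical concatenation. The columns of $B$ and $V$ are $B_l$ and $V_l$. Inequalities between matrices are entrywise. The constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on the system, but not on $\eps$, on $m$, or on the points and polytopes considered.
}

\section{Gains and Their Certificates}
\label{sec:gains}

\subsection{Gains of a Relaxation}

Consider $\dot x=f(x)+Bw$, $z=Cx$, where $\partial f(x)\in\Co\cA$ for all $x$ and $\cA=\{A_1,\dots,A_k\}$. The difference of two solutions with the same initial state satisfies
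\begin{equation}
\dot x=A(t)x+Bw,\qquad z=Cx,\qquad A(t)\in\Co\cA,\qquad x(0)=0 .
\label{eq:ldi}
\end{equation}
The same model describes switched and parameter varying linear systems. We let $\gamma$ be the supremum of the $\Lone$ gain of \eqref{eq:ldi} over all measurable $A(\cdot)$, with $|\cdot|_1$ as the norm on inputs and outputs. We use two assumptions.
\begin{description}
\item[(S)] The inclusion $\dot x=A(t)x$ is uniformly exponentially stable.
\item[(O)] No nonzero subspace of $\ker C$ is invariant under all the $A_i$.
\end{description}

Define the available storage \cite{Willems}
\[
\psi_*(x)=\sup_{A(\cdot)}\int_0^\infty|Cx(t)|_1\,dt,\qquad \dot x(t)=A(t)x(t),\quad x(0)=x .
\]
By (S) this is a seminorm. Its kernel lies in $\ker C$ and is invariant under each $A_i$, so by (O) it is a norm. We have
\begin{equation}
\gamma=\max_l\psi_*(B_l),
\label{eq:gamma}
\end{equation}
where one inequality follows from variation of constants and the other from short input pulses.

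The adjoint system is
\begin{equation}
\dot p=A(t)^Tp+C^Tw,\qquad z=B^Tp .
\label{eq:adjoint}
\end{equation}
For $p(0)=0$ and $|w|_\infty\le1$, the largest value of $B_l^Tp(t_1)$ is $\int_0^{t_1}|Cx(t)|_1dt$, where $\dot x=A(t_1-t)x$ and $x(0)=B_l$. So $\gamma$ is also the worst-case $\Linfty$ gain of \eqref{eq:adjoint}. For that system, (O) is a controllability assumption.

\subsection{Polyhedral Certificates}

Let $V$ be a matrix whose columns have a convex hull $\cV\subset\R^n$ with $0$ in its interior. The gauge of $\cV$ is $\psiV(x)=\min\{\one^T\pi:\pi\ge0,\ V\pi=x\}$. Let $\hat z_V$ be the row vector with entries $|CV_l|_1$. The conditions of \cite[Theorem 1]{KF} are
\begin{equation}
\begin{gathered}
P\ge0,\qquad [B,-B]=VP,\qquad \one^TP=\eta_w\one^T,\qquad \eta_z>0,\\
\offdiag(M_i)\ge0,\qquad A_iV=VM_i,\qquad \one^TM_i=-\eta_z\hat z_V\qquad(i\in[k]).
\end{gathered}
\label{eq:cert}
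\end{equation}
We define $\gamma_m$ as the infimum of $\eta_w/\eta_z$ over all solutions in which $V$ has at most $m$ columns, with $\inf\emptyset=\infty$. Transposing \eqref{eq:cert} gives the $\Linfty$ conditions of \cite[Theorem 2]{KF} for \eqref{eq:adjoint}. Hence $\gamma_m$ is also the best $\Linfty$ bound that those conditions give with $m$ half-spaces.

We call a polytope \emph{invariant} for \eqref{eq:adjoint} if it contains $0$ and no solution with $|w|_\infty\le1$ leaves it.

\begin{proposition}[Two forms of a certificate]
\label{prop:cert}
\emph{(a)} Suppose that $\tau>0$ and $\psiV(v+\tau A_iv)\le1-\tau|Cv|_1$ for every column $v$ of $V$ and every $i$. Then \eqref{eq:cert} is solvable with $\eta_z=1$ and $\eta_w=\max_{l,\pm}\psiV(\pm B_l)$.

\emph{(b)} \cite{KF} If \eqref{eq:cert} holds, then $\cH=\{p:\eta_zV^Tp\le\one\}$ is an invariant polytope for \eqref{eq:adjoint}, and $|B^Tp|_\infty\le\eta_w/\eta_z$ on $\cH$. In particular $\gamma_m\ge\gamma$.
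\end{proposition}
\begin{pf}
(a) Since $0$ is a convex combination of the columns, every number $s\ge\psiV(x)$ equals $\one^T\pi$ for some $\pi\ge0$ with $V\pi=x$. This provides $P$. It also provides $Q_i\ge0$ with $VQ_i=(I+\tau A_i)V$ and $\one^TQ_i=\one^T-\tau\hat z_V$. Take $M_i=(Q_i-I)/\tau$.

(b) The slack $s=\one-\eta_zV^Tp$ satisfies $\dot s=M(t)^Ts+\eta_z(\hat z_V^T-V^TC^Tw)$, with $M(t)\in\Co\{M_i\}$. The last term is nonnegative and $M(t)$ is Metzler, so $s\ge0$ is preserved. On $\cH$ we have $[B,-B]^Tp=P^TV^Tp\le(\eta_w/\eta_z)\one$.
\hfill$\Box$
\end{pf}

\section{Complexity of Polyhedral Gain Bounds}
\label{sec:main}

\subsection{Lie Algebraic Preliminaries}

Let $\g_j$ be the span of the iterated commutators of $A_1,\dots,A_k$ of length at most $j$, where the $A_i$ themselves have length one. Fix $s$ such that $\g_s$ is the whole Lie algebra $\g$ that they generate. For $j\ge1$ and $i\in[N]$ define
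\[
d_j=\max_{x\ne0}\dim(\g_jx+\R x)-1,\qquad
\nu_i=\min\{j:d_j\ge i\},\qquad
\theta_i=\frac{\nu_i}{2\nu_i-1}.
\]
If no such $j$ exists we put $\nu_i=\infty$ and $\theta_i=1/2$. The exponent of the relaxation is
\[
\alpha(\cA)=\theta_1+\dots+\theta_N .
\]

The free Lie algebra on $k$ letters has a basis of iterated brackets indexed by the Lyndon words, each bracket having the length of its word \cite{Reutenauer}. So $d_j\le\dim\g_j\le\#\{i:\bar\nu_i\le j\}$, which gives $\nu_i\ge\bar\nu_i$. Since $\nu/(2\nu-1)$ is decreasing,
\begin{equation}
\alpha(\cA)\le\alpha_{n,k}\qquad(k\ge2).
\label{eq:free}
\end{equation}

We need to know how long it takes to move along a bracket. Let $\cR(r)$ be the set of matrices $\Phi(t)$ with $0\le t\le r$, where $\dot\Phi=\sum_ia_i(t)A_i\Phi$, $\Phi(0)=I$ and $|a(t)|_1\le1$. The controls $a_i$ may have either sign. Let
\[
\cQ(r)=\{W_1+\dots+W_s:\ W_j\in\g_j,\ |W_j|\le r^j\}.
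\]
The next statement is the ball--box theorem in exponential coordinates, applied to the right-invariant vector fields on the connected Lie group with Lie algebra $\g$.

\begin{proposition}[Ball--box theorem \cite{NSW}]
\label{prop:ballbox}
For any matrices $A_1,\dots,A_k$ there are $K,r_0>0$ such that $\cR(r)\subset\exp\cQ(Kr)$ and $\exp\cQ(r)\subset\cR(Kr)$ for $0<r\le r_0$.
\end{proposition}

We also use these notions for affine vector fields on $\R^N$. We identify $X(q)=Fq+b$ with the matrix $\left[\begin{smallmatrix}0&0\\ b&F\end{smallmatrix}\right]$ acting on $[1;q]$. We write $e^{tX}q$ for its flow and $Xu=\nabla u^TX$ for the derivative of a function along it. A family of such fields has \emph{full rank} at $q$ if the values at $q$ of its Lie algebra span $\R^N$. In that case, by Krener's theorem \cite{Krener}, every neighborhood of $q$ contains a nonempty open set of points that can be reached from $q$ by concatenating forward flows for a total time of at most $1$.

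\subsection{Upper and Lower Bounds}

\begin{theorem}[Achievable accuracy]
\label{thm:upper}
Let $(\cA,B,C)$ satisfy \emph{(S)} and \emph{(O)}. There is a constant $K$ such that, for all sufficiently large $m$,
\[
\gamma_m-\gamma\le K\,m^{-1/\alpha(\cA)}\log^3m .
\]
By \eqref{eq:free}, the same holds with $\alpha_{n,k}$ in place of $\alpha(\cA)$ when $k\ge2$.
\end{theorem}

\begin{theorem}[Unavoidable error]
\label{thm:lower}
Let $n\ge3$ and $k\ge2$. There are a single-input single-output system $(\cA,B,C)$ with $n$ states, $k$ matrices and rational entries, satisfying \emph{(S)} and \emph{(O)}, and a constant $c_0>0$ with the following property. Every invariant polytope $\cH$ for \eqref{eq:adjoint} that has at most $m$ facets, or at most $m$ vertices, satisfies
\[
\max_{p\in\cH}B^Tp\ \ge\ \gamma+c_0\,m^{-1/\alpha_{n,k}} .
\]
In particular $\gamma_m-\gamma\ge c_0\,m^{-1/\alpha_{n,k}}$ for all $m$.
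\end{theorem}

The exponent has a simple informal explanation. A facet of length $\ell$ departs from a curved surface by about $\ell^2$. If the polytope certifies the gain to within $\eps$, its distance from the optimal surface can change only at a rate of about $\eps$ along the dynamics. Moving a distance $\ell$ along a bracket of length $\nu$ takes time $\ell^{1/\nu}$. The balance $\ell^2=\eps\ell^{1/\nu}$ gives $\ell=\eps^{\nu/(2\nu-1)}$. The area of a facet is the product of $n-1$ such lengths.

\begin{remark}
Both theorems concern the global optimum of \eqref{eq:cert}. Theorem~\ref{thm:lower} therefore limits every algorithm for choosing the polytope. Theorem~\ref{thm:upper} does not imply that the local iteration of \cite{KF} attains the stated rate.
\end{remark}

\begin{remark}
The error is measured from the gain of the inclusion \eqref{eq:ldi}. A particular nonlinear system covered by $\cA$ may have a smaller incremental gain. That further gap comes from the relaxation and does not depend on $m$.
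\end{remark}

\subsection{Proof of the Upper Bound}

We place a very large number of points on a level set of a storage function and move them radially by random amounts. The amounts vary slowly along the dynamics, which preserves dissipation. They vary quickly along brackets, which pushes most of the points inside the convex hull.

Fix $0<\eps<1$. For $x,x'\in\Sph$, consider the infimum of the times in which
\begin{equation}
\dot y=\Big(\sum_ia_i(t)A_i+\Delta(t)\Big)y,\qquad |a(t)|_1\le1,\quad|\Delta(t)|\le\eps,
\label{eq:control}
\end{equation}
can steer $x$ to a positive multiple of $x'$. Let $\rho(x,x')$ be the smaller of this infimum and $1$. Time reversal and concatenation show that $\rho$ is symmetric and satisfies the triangle inequality. The speed on the sphere is bounded and $\Delta$ can generate any rotation, so $\rho$ is a metric with
\begin{equation}
|x-x'|\lesssim\rho(x,x')\lesssim|x-x'|/\eps .
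\label{eq:metric}
\end{equation}

\begin{lemma}
\label{lem:box}
Let $\eps^2\le\beta\le1$. For each $x\in\Sph$ there is an orthonormal basis $f_1,\dots,f_N$ of $x^\perp$ such that
\[
\beta^{\theta_i}|f_i^Tx'|\lesssim\beta\rho(x,x')+|x-x'|^2\qquad(x'\in\Sph,\ i\in[N]),
\]
with a constant that depends only on $\cA$.
\end{lemma}
\begin{pf}
Choose the basis adapted to the increasing subspaces $(\g_jx+\R x)\cap x^\perp$. These have dimension at most $d_j$, so $f_i\perp\g_jx$ whenever $j<\nu_i$.

Let $x'\ne x$, $t=|x-x'|$ and $r=2\rho(x,x')$. We always have $|f_i^Tx'|\le t$ and $\beta^{\theta_i}\le\sqrt\beta$. If $r$ exceeds a small fixed constant, the claim follows from $\sqrt\beta\,t\le\beta+t^2$.

Otherwise \eqref{eq:control} steers $x$ to a point $y=|y|x'$ within time $r$. Variation of constants and Proposition~\ref{prop:ballbox} give $y=e^Zx+O(\eps r)$ with $Z\in\cQ(Kr)$. Put $W=Z-(\log|y|)I$. Then $|W|\lesssim r$ and $x'=e^Wx+O(\eps r)$. Since $W=(I+O(r))(e^W-I)$, we obtain
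\[
x'-x=Wx+O(rt+\eps r).
\]
By the choice of basis, $|f_i^TWx|\lesssim r^{\nu_i}$, where $r^\infty=0$. Hence
\[
|f_i^Tx'|\lesssim\min\{t,r^{\nu_i}\}+rt+\eps r .
\]
For finite $\nu_i$, bound the minimum by the geometric mean that gives weight $1/(2\nu_i-1)$ to $r^{\nu_i}$. This yields
\[
\beta^{\theta_i}\min\{t,r^{\nu_i}\}\le(\beta r)^{\theta_i}(t^2)^{1-\theta_i}\le\beta r+t^2 .
\]
For the other two terms use $\sqrt\beta\,rt\le\beta r^2+t^2$ and $\sqrt\beta\,\eps r\le\beta r$.
\hfill$\Box$
\end{pf}

The main step applies to an arbitrary norm and does not use stability.

\begin{lemma}
\label{lem:sparse}
Let $\psi$ be a norm with $|x|/\kappa\le\psi(x)\le\kappa|x|$, and let $\alpha=\alpha(\cA)$. For all sufficiently small $\eps$ there is a polytope $\cV$ with $0$ in its interior and $O\big((\eps^{-1}\log^3\eps^{-1})^{\alpha}\big)$ vertices such that $\psiV=(1+O(\eps))\psi$ and
\begin{equation}
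\psiV(v+\eps A_iv)\le\frac{\psi(e^{\eps A_i}v)}{\psi(v)}+O(\eps^2)
\label{eq:step}
\end{equation}
for every vertex $v$ and every $i\in[k]$. The constants and the threshold for $\eps$ depend only on $\cA$ and $\kappa$.
\end{lemma}
\begin{pf}
Let $\cN\subset\Sph$ be a maximal $\eps^2$-separated set for the Euclidean distance, so that $\#\cN\lesssim\eps^{-2N}$. For any $\phi:\Sph\to\R$ that is $\eps$-Lipschitz with respect to $\rho$, put
\[
v_x=e^{\phi(x)}\frac{x}{\psi(x)}\quad(x\in\Sph),\qquad \cV=\Co\{v_x:x\in\cN\}.
\]
Adding a constant to $\phi$ only rescales the configuration. Since $\rho\le1$, we may assume $|\phi|\le\eps$ in Steps 1 and 2. Then $1\lesssim|v_x|\lesssim1$. Also, $\cV$ contains a fixed ball around $0$, because each unit vector has inner product at least $1/2$ with some point of $\cN$.

\emph{Step 1: every such $\phi$ gives the two estimates.}
Each $y\in\Sph$ is within $\eps^2$ of some $x\in\cN$. By \eqref{eq:metric}, $|\phi(y)-\phi(x)|\lesssim\eps^2$. So $|v_y-v_x|\lesssim\eps^2$ and $\psiV(v_y)\le1+O(\eps^2)$. Extend $\phi$ to be constant on rays. Then, for $y\ne0$,
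\[
e^{-\eps}\psi(y)\le\psiV(y)\le(1+O(\eps^2))\,e^{-\phi(y)}\psi(y),
\]
where the first inequality holds because $\psi\le e^\eps$ on $\cV$. Now take $y=e^{\eps A_i}v$ for a vertex $v$. The directions of $y$ and $v$ are at $\rho$-distance at most $\eps$, so $|\phi(y)-\phi(v)|\le\eps^2$. Moreover $e^{\phi(v)}=\psi(v)$ and $y=v+\eps A_iv+O(\eps^2)$. This proves \eqref{eq:step}.

\emph{Step 2: few points are sharp.}
Let $\eps^2\le\beta\le1$. Call $x\in\cN$ \emph{sharp} if there is a unit vector $h$ such that
\begin{equation}
h^Tv_{x'}\le e^{-\beta\rho(x,x')}\,h^Tv_x\qquad\text{for all }x'\in\cN .
\label{eq:sharp}
\end{equation}
This property is unaffected by rescaling. We claim that there are $O(\beta^{-\alpha})$ sharp points.

Let $x$ be sharp. Since $\cV$ contains a fixed ball, $h^Tv_x\gtrsim1$. Hence $h^T(v_x-v_{x'})\gtrsim\beta\rho(x,x')$. We also have $|v_x-v_{x'}|\gtrsim|x-x'|$. With the basis of Lemma~\ref{lem:box}, consider the parallelepiped of points
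\[
y=v_x+t_0h+\sum_{i=1}^Nt_if_i,\qquad 1\le t_0\le2,\quad|t_i|\le\delta\beta^{\theta_i}.
\]
For $x'\in\cN\setminus\{x\}$,
\[
|y-v_{x'}|^2-|y-v_x|^2=|v_x-v_{x'}|^2+2t_0h^T(v_x-v_{x'})-2\sum_it_if_i^Tv_{x'} .
\]
By Lemma~\ref{lem:box} this is positive if $\delta$ is a small enough constant. So $v_x$ is the unique point of the configuration nearest to $y$, and different sharp points have disjoint parallelepipeds. Each has volume $|h^Tx|(2\delta)^N\beta^\alpha\gtrsim\beta^\alpha$, and all lie in a fixed ball. The claim follows.

\emph{Step 3: some $\phi$ leaves few vertices.}
By \eqref{eq:metric} we can choose a positive integer $L=O(\log\eps^{-1})$ such that $L\,(\#\cN)\,e^{-L}\le1/2$ and distinct points of $\cN$ have $\rho$-distance at least $2^{-L}$. Put $\beta=\eps/(6L^3)$, which lies in $[\eps^2,1]$ for small $\eps$. Let $\xi_{j,a}$, for $j\in[L]$ and $a\in\cN$, be independent exponential random variables of mean one. Define
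\[
\sigma_j=\frac{2^{-j}}{3L},\qquad
\phi_j(x)=\max_{a\in\cN}\big(\sigma_j\xi_{j,a}-\rho(x,a)\big),\qquad
\phi=\frac\eps L\sum_{j=1}^L\phi_j .
\]
Each $\phi_j$ is $1$-Lipschitz and is nonnegative on $\cN$. In particular $\phi$ is always $\eps$-Lipschitz. The event $\mathsf G$ that all $\xi_{j,a}\le L$ has probability at least $1/2$.

Fix $x\in\cN$. Almost surely the maximum defining $\phi_j(x)$ is attained at a unique point $a_j$. Consider the map on outcomes that adds $1/L$ to $\xi_{j,a_j}$ for every $j$. The points $a_j$ remain the unique maximizers, so they can be read off from the image and the map is injective. It is a translation on each of finitely many pieces, and it multiplies the probability density by $e^{-1}$.

The map raises $\phi_j(x)$ by $\sigma_j/L$, and raises every other value of $\phi_j$ by at most that amount. Suppose the original outcome lies in $\mathsf G$. Then $\rho(x,a_j)\le\sigma_jL$, since $\phi_j(x)\ge0$. If $\phi_j(x')$ changes for some $x'\in\cN$, its new value is positive and is attained at $a_j$, so $\rho(x',a_j)<\sigma_j(L+1)$. Therefore $\phi_j(x')$ is unchanged whenever $\rho(x,x')\ge2^{-j}$.

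For each $x'\in\cN\setminus\{x\}$ there is a $j\in[L]$ with $2^{-j}\le\rho(x,x')\le2^{1-j}$. It follows that $\phi(x)-\phi(x')$ increases by at least
\[
\frac\eps L\cdot\frac{\sigma_j}L=\frac{\eps\,2^{-j}}{3L^3}\ge\beta\rho(x,x').
\]
If $v_x$ was a vertex of $\cV$, with outer unit normal $h$, then \eqref{eq:sharp} holds for the new outcome. Consequently
\[
\Pr(\mathsf G\text{ holds and }v_x\text{ is a vertex})\le e\,\Pr(x\text{ is sharp}).
\]
Sum over $x\in\cN$ and apply Step 2. The expected number of vertices given $\mathsf G$ is $O(\beta^{-\alpha})$, so some outcome has at most this many. Subtract a constant from its $\phi$ and apply Step 1.
\hfill$\Box$
\end{pf}

\noindent\emph{Proof of Theorem~\ref{thm:upper}:}
Let $\lambda>0$ be a constant to be chosen, and let $\eps\le1/\lambda$. Define
\[
\psi(x)=\sup_{A(\cdot)}\int_0^\infty\big(|Cx(t)|_1+\lambda\eps|x(t)|\big)\,dt
\]
over the unforced trajectories from $x$. By (S), $\psi_*(x)\le\psi(x)\le\psi_*(x)+O(\lambda\eps)|x|$. By (O), Lemma~\ref{lem:sparse} therefore applies with $\kappa$ independent of $\lambda$ and $\eps$. Let $v$ be a vertex of the resulting polytope. Considering trajectories that begin with $A_i$ on $[0,\eps]$ gives
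\[
\psi(e^{\eps A_i}v)\le\psi(v)-\eps|Cv|_1-\lambda\eps^2|v|+O(\eps^2).
\]
Since $\psi(v)=1+O(\eps)$ and $\psi(v)\le\kappa|v|$, estimate \eqref{eq:step} yields
\[
\psiV(v+\eps A_iv)\le1-\eps|Cv|_1-\lambda\eps^2/\kappa+O(\eps^2).
\]
The last constant does not depend on $\lambda$. Fix $\lambda$ so large that the right side is at most $1-\eps|Cv|_1$. By Proposition~\ref{prop:cert}(a) and \eqref{eq:gamma}, the polytope certifies the bound
\[
\max_{l,\pm}\psiV(\pm B_l)\le\gamma+O(\eps).
\]
It has at most $m$ vertices if $\eps$ is a suitable constant multiple of $m^{-1/\alpha(\cA)}\log^3m$ and $m$ is large.
\hfill$\Box$

\subsection{Proof of the Lower Bound}

We construct a system whose reachable set is bounded by a paraboloid to which all $k$ modes are tangent under the input $w=1$. The first lemma supplies the dynamics on the paraboloid. The second limits the size of the facets that can lie close to it. We write $e_1,\dots,e_N$ for the standard basis of $\R^N$.

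\begin{lemma}
\label{lem:free}
Let $2\le k\le N$. There are skew-symmetric rational matrices $S_1,\dots,S_k$ such that the vector fields
\[
X_i(q)=(S_i-I)q+e_1
\]
have the following properties. The point $e_1$ is the equilibrium of $X_1$, and the family has full rank there. There are $Z_l\in\g_{\bar\nu_l}(X_1,\dots,X_k)$, for $l\in[N]$, whose values are linearly independent on a dense open subset of $\R^N$.
\end{lemma}
\begin{pf}
Order the Lyndon basis of the free Lie algebra by length. The elements after the first $N$ span an ideal, since bracketing one of them with a letter gives length greater than $\bar\nu_N$. Identify the quotient with $\R^N$ so that the first $N$ basis elements become $e_1,\dots,e_N$. The generators are $e_1,\dots,e_k$, and $\mathfrak h=\operatorname{span}(e_2,\dots,e_N)$ is an ideal.

Let $D$ be the derivation with $De_1=0$ and $De_i=e_i$ for $2\le i\le k$. For $l\ge2$ we have $De_l=\mu_le_l$, where $\mu_l\ge1$ counts the letters other than $e_1$ in the bracket $e_l$. Define linear maps of $\R^N$ by
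\[
\Gamma(y)(te_1+h)=t\,Dy+[y,h]\qquad(t\in\R,\ h\in\mathfrak h).
\]
Their ranges lie in $\mathfrak h$. The Leibniz and Jacobi identities give $[\Gamma(y),\Gamma(y')]=\Gamma([y,y'])$. Put
\[
J_i=\Gamma(e_i)-\Gamma(e_i)^T\quad(i\in[k]),\qquad S_1=J_1,\qquad S_i=J_1+J_i\quad(i\ge2).
\]
Then $J_1e_1=0$, so $X_1(e_1)=0$.

Let $Y_1=X_1$ and $Y_i=X_i-X_1$ for $i\ge2$, regarded as matrices on $\R e_0\oplus\R^N$, where $e_0$ is the homogenizing coordinate. Let $Z_l$ be the $l$th Lyndon bracket evaluated at $Y_1,\dots,Y_k$. Give $e_0$ and $e_1$ degree $0$, and give $e_l$ degree $\bar\nu_l$ for $l\ge2$. The map $\Gamma(e_i)$, extended by zero on $e_0$, raises the degree by one. The difference $Y_i-\Gamma(e_i)$ does not raise it. So $Z_l-\Gamma(e_l)$ raises the degree by less than $\bar\nu_l$. Evaluating at the point $q=-e_1$, that is, on the vector $e_0-e_1$, gives
\[
Z_1(-e_1)=2e_1,\qquad Z_l(-e_1)=-\mu_le_l+(\text{terms of degree less than }\bar\nu_l)\quad(l\ge2).
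\]
These vectors form a triangular matrix with nonzero diagonal. Thus $\det[Z_1(q),\dots,Z_N(q)]$ is a nonzero polynomial, which proves the last claim.

Finally, $J_2e_1=e_2$ and $J_2e_2=-e_1$, so the flow $e^{\pi Y_2}$ maps $-e_1$ to $e_1$. Conjugation by this flow preserves the Lie algebra. Full rank at $-e_1$ therefore implies full rank at $e_1$.
\hfill$\Box$
\end{pf}

\begin{lemma}
\label{lem:cells}
Let $X_1,\dots,X_k$ be as in Lemma~\ref{lem:free}, and let $U\subset\R^N$ be nonempty and open. Let $u(q)=|q|^2+\min_{l\in[m]}g_l(q)$ with each $g_l$ affine. Suppose that $|u|\le\eps$ on $U$, and that for some $\varsigma\in\{1,-1\}$ we have $\varsigma X_iu\ge-\eps$ almost everywhere on $U$ for all $i$. If $\eps>0$ is sufficiently small, then $m\gtrsim\eps^{-\alpha_{n,k}}$. The constant and the threshold depend only on $U$ and the $X_i$.
\end{lemma}
\begin{pf}
Choose concentric closed balls $U_0\subset U_1\subset U$ of different positive radii such that $Z_1,\dots,Z_N$ are independent on $U_0$. Since $u-|q|^2$ is concave, $u(q+y)\le u(q)+\nabla u(q)^Ty+|y|^2$ wherever $u$ is differentiable. Taking $y$ of length $\sqrt\eps$ opposite to the gradient shows that, for small $\eps$, the function $u$ is $3\sqrt\eps$-Lipschitz on $U_1$.

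\emph{Step 1: variation along the flows.}
Let $\chi\ge0$ be a smooth function with compact support in $U$ that equals $1$ on $U_1$. Since $|X_iu|\le\varsigma X_iu+2\eps$, integration by parts gives
\[
\int_{U_1}|X_iu|\le-\varsigma\int u\operatorname{div}(\chi X_i)+2\eps\int\chi\lesssim\eps .
\]
Let $\cR(r)$ refer to the fields $X_i$. For small $r$, each of its elements is an affine map that sends $U_0$ into $U_1$ and has Jacobian close to one. Integrating along the path that defines $\Phi$ and using Fubini's theorem, we get
\begin{equation}
\int_{U_0}|u(\Phi q)-u(q)|\,dq\lesssim\eps r\qquad(\Phi\in\cR(r)).
\label{eq:flow}
\end{equation}

\emph{Step 2: variation along the brackets.}
Let $\lambda\ge1$ be a constant to be chosen. For $i\in[N]$ put
\[
R_i=\lambda\,\eps^{\bar\nu_i/(2\bar\nu_i-1)},\qquad \mathcal D_i(q)=\operatorname{span}\{Z_1(q),\dots,Z_i(q)\}.
\]
We take $\eps$ small enough, depending on $\lambda$, for every $R_i$ to be small. The constants in this step then do not depend on $\lambda$.

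Let $Z=\sum_{l\le i}t_lZ_l$ with $|t|\lesssim R_i$. Then $Z\in\g_{\bar\nu_i}$, so Proposition~\ref{prop:ballbox} gives $e^Z\in\cR(r)$ with $r\lesssim R_i^{1/\bar\nu_i}$. Also $e^Zq=q+Z(q)+O(R_i^2)$. From \eqref{eq:flow} and the Lipschitz bound,
\begin{equation}
\int_{U_0}|u(q+Z(q))-u(q)|\,dq\lesssim\eps R_i^{1/\bar\nu_i}+\sqrt\eps R_i^2\le(\lambda^{-1}+\sqrt\eps)R_i^2 .
\label{eq:bracket}
\end{equation}
On the unit ball of $\mathcal D_i(q)$ define
\[
F_{i,q}(y)=R_i^{-2}\big(u(q+R_iy)-u(q)\big),
\]
and let $\omega_i(q)$ be the mean of $|F_{i,q}|$ over that ball. The linear map $t\mapsto Z(q)$ from $\R^i$ onto $\mathcal D_i(q)$ and its inverse are bounded uniformly for $q\in U_0$. Averaging \eqref{eq:bracket} over $t$ therefore gives $\int_{U_0}\omega_i\lesssim\lambda^{-1}+\sqrt\eps$.

\emph{Step 3: most points lie on no long flat segment.}
There is a $\delta>0$, depending only on $N$, with the following property. If $F-|y|^2$ is concave on a unit ball of dimension at most $N$ and $|F|$ has mean at most $\delta$, then $|F(y)|\le1/32$ for $|y|\le1/2$. Indeed, if $F_j\to0$ in mean, then a subsequence converges almost everywhere. Concave functions that converge on a dense set converge uniformly on compact subsets of the interior \cite[Theorem 10.8]{Rockafellar}.

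Call $q\in U_0$ \emph{good} if $\omega_i(q)\le\delta$ for all $i$. By Markov's inequality we can fix $\lambda$ so that, for small $\eps$, the good points fill at least half of $U_0$.

We may assume that the $g_l$ are distinct. A \emph{cell} is the convex subset of $U_0$ on which a given $g_l$ attains the minimum. Let $q$ be good and let $y\in\mathcal D_i(q)$ have length $1/2$. Then no cell contains both $q$ and $q+R_iy$. Otherwise $F_{i,q}-|\cdot|^2$ would be linear on the segment from $0$ to $y$, and
\[
\tfrac18=F_{i,q}(y)-2F_{i,q}(y/2)\le\tfrac3{32}.
\]

\emph{Step 4: counting the cells.}
The cells of positive volume partition $U_0$ up to a null set. For such a cell $Q$, John's theorem gives a point $q_Q$ and a centered ellipsoid $\cE$ with $q_Q+\cE\subset Q\subset q_Q+N\cE$. Put $\tau=1/(4N)$ and $Q'=(1-\tau)Q+\tau q_Q$. Then $Q'+\tau\cE\subset Q$, and $Q'$ has at least $3/4$ of the volume of $Q$. So the cells for which $Q'$ contains a good point fill at least a quarter of $U_0$.

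Take such a cell and a good point $q\in Q'$. Let $b_1\le\dots\le b_N$ be the semi-axes of $\cE$. The span of the axes numbered $i,\dots,N$ meets $\mathcal D_i(q)$ nontrivially. So $Q$ contains a segment of length $\tau b_i$ that starts at $q$ and has its direction in $\mathcal D_i(q)$. Step 3 gives $\tau b_i<R_i/2$. Hence the volume of $Q$ is $O(R_1\cdots R_N)=O(\eps^{\alpha_{n,k}})$, and the lemma follows.
\hfill$\Box$
\end{pf}

\noindent\emph{Proof of Theorem~\ref{thm:lower}:}
If $k>N$ then $\alpha_{n,k}=\alpha_{n,N}$, and we can add convex combinations to a family of $N$ matrices without changing the inclusion. So assume $k\le N$. With $S_i$ from Lemma~\ref{lem:free} and a vector $c\in\R^N$ to be chosen, set
\[
A_i=\begin{bmatrix}-2&0\\-e_1&-I-S_i\end{bmatrix},\qquad
B=\begin{bmatrix}1\\c\end{bmatrix},\qquad
C=\begin{bmatrix}1&e_1^T\end{bmatrix}.
\]
Assumption (S) holds because the matrices are block triangular and each $S_i$ is skew-symmetric. With $p=[p_0;q]$ and $S(t)\in\Co\{S_i\}$, the adjoint system is
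\begin{equation}
\dot p_0=-2p_0-q_1+w,\qquad \dot q=(S(t)-I)q+e_1w,\qquad z=p_0+c^Tq .
\label{eq:hard}
\end{equation}

\emph{The exact gain.}
Let $E(p)=2p_0+|q|^2-1$. Direct computation gives
\begin{equation}
\dot E=-2E-2(1-w)(1+q_1),\qquad 2z=1+|c|^2+E-|q-c|^2 .
\label{eq:E}
\end{equation}
Start from $p=0$ with $|w|\le1$. Since $\frac d{dt}|q|^2=-2|q|^2+2wq_1$, we have $|q|\le1$ at all times. So $\dot E\le-2E$ and $E\le0$, which gives $z\le(1+|c|^2)/2$. By symmetry the same bound holds for $-z$.

Let $\Omega$ be the set of $q$ for which the point $[(1-|q|^2)/2;q]$ of the paraboloid $E=0$ lies in the closure of the reachable set. For $w=1$ we have $\dot E=-2E$, and $q$ follows the fields $X_i$. So $\Omega$ is forward invariant under these fields and their time-varying convex combinations. It contains $e_1$, which is the limit of $q$ under $X_1$. By Lemma~\ref{lem:free} and Krener's theorem, $\Omega$ has nonempty interior.

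Choose any rational $c$ in the interior of $\Omega$ at which the fields have full rank. Such points exist because full rank holds on a dense open set. Then \eqref{eq:E} gives
\[
\gamma=(1+|c|^2)/2 .
\]
Assumption (O) also holds. A subspace violating it would be orthogonal to the reachable set of \eqref{eq:hard}, but the closure of that set contains an open piece of a paraboloid.

\emph{Invariant polytopes.}
Apply Krener's theorem to the fields $-X_i$ at $c$. It gives a nonempty open set $U\subset\Omega$, every point of which can be steered to $c$ by the $X_i$ in time at most $1$.

Let $\eps>0$, and let $\cH$ be an invariant polytope on which $z\le\gamma+\eps$. For $q\in\Omega$ define
\[
u_1(q)=\max_{p_0:\,[p_0;q]\in\cH}E([p_0;q]),\qquad
u_2(q)=\max_{[p_0;q']\in\cH}\big(E([p_0;q'])-|q'-q|^2\big).
\]
Since $\cH$ contains the closure of the reachable set, $0\le u_1\le u_2$ on $\Omega$. By \eqref{eq:E}, $u_2(c)\le2\eps$.

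Run mode $i$ with $w=1$ for time $t$. This keeps points of $\cH$ in $\cH$ and multiplies $E$ by $e^{-2t}$. The flow of $X_i$ also multiplies squared distances by $e^{-2t}$. Hence
\[
u_j(e^{tX_i}q)\ge e^{-2t}u_j(q)\qquad(q\in\Omega,\ t\ge0,\ j=1,2).
\]
Following a path to $c$ gives $0\le u_j\le2e^2\eps$ on $U$. Differentiating at $t=0$ then gives $X_iu_j\ge-4e^2\eps$ almost everywhere on $U$.

If $\cH$ has at most $m$ facets, its upper boundary in the direction $p_0$ is a minimum of at most $m$ affine functions of $q$. So $u_1$ has the form required in Lemma~\ref{lem:cells}. If $\cH$ has at most $m$ vertices, then
\[
-u_2(q)=|q|^2+\min_{\text{vertices }[p_0;q']}\big(1-2p_0-2q^Tq'\big)
\]
has that form. In either case Lemma~\ref{lem:cells}, with $4e^2\eps$ in place of $\eps$, gives $\eps\gtrsim m^{-1/\alpha_{n,k}}$ whenever $\eps$ is below a fixed threshold. Above the threshold this inequality is trivial. This proves the statement about $\cH$. The bound on $\gamma_m$ follows from Proposition~\ref{prop:cert}(b).
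\hfill$\Box$

\section{Using the Bounds}
\label{sec:use}

\subsection{Evaluating the Exponent}
\label{sec:evaluate}

Table~\ref{tab:alpha} lists some values of \eqref{eq:alpha-nk}. By Witt's formula the number of Lyndon words of length $j$ is asymptotic to $k^j/j$ \cite{Reutenauer}, so $\bar\nu_i\sim\log_ki$. For fixed $k\ge2$ and $n\to\infty$,
\[
\alpha_{n,k}=\frac{n-1}2+\sum_{i=1}^{n-1}\frac1{2(2\bar\nu_i-1)}=\frac n2+(1+o(1))\frac n{4\log_kn}.
\]

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$n$&3&4&5&6&9&15\\ \hline
$k=2$&2&8/3&49/15&58/15&586/105&312/35\\
$k=3$&2&3&11/3&13/3&31/5&49/5\\
$k\ge n-1$&2&3&4&5&8&14
\end{tabular}
\caption{The exponent $\alpha_{n,k}$. Up to logarithmic factors, accuracy $\eps$ requires complexity $\eps^{-\alpha_{n,k}}$ in the worst case.}
\label{tab:alpha}
\end{table}

Structure in the relaxation can improve the upper bound. The exponent $\alpha(\cA)$ depends only on the span of $\cA$. If $n_p\ge1$ interval parameters enter affinely, then $\alpha(\cA)\le\alpha_{n,n_p+1}$, although $\cA$ has $2^{n_p}$ elements. If the matrices commute, then $d_j\le k$ for all $j$ and $\alpha(\cA)\le(n-1+k)/2$.

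Suppose next that the nonlinearity enters through $n_f$ channels, so that $A_i=A_0+GF_i$ with $G\in\R^{n\times n_f}$. A product of $j$ such matrices is $A_0^j$ plus a matrix whose range lies in that of $[G,A_0G,\dots,A_0^{j-1}G]$. In a bracket of length $j\ge2$ the terms $A_0^j$ cancel. So $d_j\le1+jn_f$, and $\nu_i\ge\lceil(i-1)/n_f\rceil$ for $i\ge2$. Whatever the number of matrices,
\[
\alpha(\cA)\le\frac n2+\frac{n_f}2\sum_{j=1}^n\frac1{2j-1}\le\frac n2+\frac{n_f}4\big(2+\log(2n)\big).
\]
We do not claim matching lower bounds for the commuting or few-channel classes.

\subsection{Stability Analysis}

Lemma~\ref{lem:sparse} also bounds the complexity of the polyhedral Lyapunov functions studied in \cite{GLP,KF0}. Let $\cA$ be irreducible, with Lyapunov exponent $\sigma$. By Barabanov's theorem \cite[Theorem A]{GLP}, some norm is nonincreasing along the flows of all the matrices $A_i'=A_i-\sigma I$. This shift does not change $\alpha(\cA)$.

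Applied to that norm and the $A_i'$, the lemma gives $\psiV(v+\eps A_i'v)\le1+K\eps^2$ at each vertex, for a constant $K$. Equivalently,
\[
v+\frac\eps{1+K\eps^2}\big(A_i-(\sigma+K\eps)I\big)v\in\cV .
\]
Thus a polytope with $O\big((\eps^{-1}\log^3\eps^{-1})^{\alpha(\cA)}\big)$ vertices certifies the Lyapunov exponent to within $O(\eps)$.

\subsection{Comparison with Other Results}

The set iterations of \cite[Section 6.4]{BM} compute $\Linfty$ gains of uncertain systems after discretizing time, with polytopes whose size is not fixed in advance. For Lyapunov exponents, Guglielmi, Laglia and Protasov \cite{GLP} prove that the error is linear in the time step when the polytope is extremal for the sampled system. Our passage from $e^{\eps A_i}$ to $I+\eps A_i$ is the same as theirs. Berger and Sankaranarayanan \cite{BS} bound the number of iterations of a counterexample-guided method in terms of eccentricity and robustness.

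The best earlier general vertex count that we know is the $O(\eps^{-(n-1)})$ described in Section~\ref{sec:intro}. It uses an approximation of accuracy $\eps^2$ to a given convex body, and for a smooth strongly convex body that many vertices are necessary for such an approximation. Lemma~\ref{lem:sparse} avoids this obstacle. Its approximation error is of order $\eps$, but the error changes by only $O(\eps^2)$ during one time step.

Ahmadi and Jungers \cite{AJ} and Mason, Chitour and Sigalotti \cite{MCS} show that polyhedral Lyapunov functions of bounded complexity cannot certify all stable switched systems. For one matrix, the location of the eigenvalues also restricts the complexity \cite{BF}. In these results the system changes as the required complexity grows. Theorem~\ref{thm:lower} fixes one system and gives the sharp exponent in the accuracy. Commutators have long been used to obtain sufficient conditions for stability \cite{Liberzon}, but we know of no earlier result in which their growth determines the size of a polyhedral certificate.

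Several devices in the proofs come from elsewhere. Counting through the nearest point map goes back to \cite{BI,Dudley}. Exponentially shifted distance functions were used for graph decomposition by Miller, Peng and Xu \cite{MPX}. The comparison of vertices with sharp points is in the spirit of the isolation lemma \cite{MVV}. Estimate \eqref{eq:bracket} is an $\Lone$ form of H\"ormander's estimate along commutators \cite{Hormander}. The use of a derivation in Lemma~\ref{lem:free} adapts a standard construction of affine structures on nilpotent Lie algebras \cite{Scheuneman}.

\section{Examples}
\label{sec:examples}

\subsection{Four States and One Uncertain Parameter}

For $n=4$ and $k=2$ the quotient in Lemma~\ref{lem:free} is the Heisenberg algebra, with $e_3=[e_1,e_2]$. Taking $c=[8;2;2]/9$, system \eqref{eq:hard} becomes
\begin{equation}
\begin{aligned}
\dot p_0&=-2p_0-q_1+w, &\qquad \dot q_1&=-q_1-\vartheta q_2+w,\\
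\dot q_2&=-q_2+\vartheta q_1-q_3, & \dot q_3&=-q_3+q_2,\\
z&=p_0+\tfrac19(8q_1+2q_2+2q_3), & \vartheta(t)&\in[0,1].
\end{aligned}
\label{eq:four}
\end{equation}
We check that this $c$ is admissible in the proof of Theorem~\ref{thm:lower}. It is the stable equilibrium of $q$ for $w=1$ and $\vartheta=1/2$, so $c\in\Omega$. Regard $\vartheta$ as a control. The linearization at $c$ is the pair $(\bar S-I,J_2c)$, where $\bar S=J_1+J_2/2$. The vectors $J_2c$, $\bar SJ_2c$ and $\bar S^2J_2c$ are $2/9$ times
\[
[-1;4;0],\qquad[-2;-\tfrac12;4],\qquad[\tfrac14;-5;-\tfrac12].
\]
These three vectors have determinant $-81/4$, so the linearization is controllable. Hence the fields have full rank at $c$, and a neighborhood of $c$ is reachable from $c$ and lies in $\Omega$.

The worst-case $\Linfty$ gain of \eqref{eq:four} is therefore $(1+|c|^2)/2=17/18$. For large $m$, the best bound with $m$ half-spaces satisfies
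\[
m^{-3/8}\lesssim\gamma_m-\tfrac{17}{18}\lesssim m^{-3/8}\log^3m .
\]
The gain equals the steady-state gain at the constant parameter $\vartheta=1/2$. By \eqref{eq:E} and symmetry it is certified exactly by the invariant set $\{2|p_0|+|q|^2\le1\}$. The slow convergence is thus caused entirely by the restriction to polytopes.

\subsection{Compartmental System}

For a fixed controller, the compartmental model of \cite[Section 5.2]{KF} has six states and two matrices whose difference has rank one. Section~\ref{sec:evaluate} applies with $n_f=1$, both to $\cA$ and to its transpose. In each case the exponent is at most
\[
1+1+\tfrac23+\tfrac35+\tfrac47=\tfrac{403}{105}<3.84 .
\]
If the closed loop satisfies (S) and (O), then $O(\eps^{-3.84})$ vertices certify the $\Lone$ gain of its relaxation to within $\eps$. The same number of half-spaces suffices for the $\Linfty$ gain if the adjoint satisfies these assumptions. Uniform approximation gives $O(\eps^{-5})$.

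\section{Conclusions}

For $n\ge3$ and $k\ge2$, and under (S) and (O), the worst-case complexity of the polyhedral gain conditions of \cite{KF} at accuracy $\eps$ is $\eps^{-\alpha_{n,k}}$ up to logarithmic factors. The exponent is set by the growth of the free Lie algebra. Better optimization of the polytope cannot lower it, and for $\Linfty$ gains neither can a change from facets to vertices.

A factor $\log^3m$ separates the two error bounds, and we do not know whether it can always be removed. It also remains open whether a local reshaping algorithm can attain the optimal exponent, and what the sharp exponent is for systems with a single scalar nonlinearity.

\end{document}
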